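# Direction Recovery without Exact Symmetry: Sharp Guarantees for Convex Surrogates

Claude

*Autonomous unpublished manuscript*

## Abstract

When features are rotation invariant and labels follow a single-index model, every convex surrogate loss recovers the direction of the optimal classifier. We ask how far the direction can turn when the link is monotone and rotations may change probabilities by a factor of up to $\kappa$. We determine the worst-case angle exactly, for every nonincreasing or linear-odd calibrated convex loss and every convex constraint body. With a Euclidean constraint, it is $2\arcsin\frac{\kappa-1}{\kappa+1}$ for the logistic and hinge losses. It is strictly smaller for the square and exponential losses, and half as large for the linear loss. We also find the exact worst-case excess classification risk, relative to the advantage of the optimal classifier. In particular, logistic regression can do worse than a coin flip precisely when $\kappa$ exceeds a threshold near $2.52$.

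## 1 Introduction

A linear classifier is determined by the direction of its coefficient vector. Vijaykumar and Lazar Reich (2022) therefore assess a surrogate procedure by the angle between its population minimizer $\tilde\beta$ and the optimal vector $\beta^*$. For rotation invariant features, they show that minimizing a convex loss over a ball returns a multiple of $\beta^*$. Their simulations indicate that this can fail once the symmetry is removed.

Exact symmetry makes all convex losses look equally good, so it gives no help in choosing among them. It is also easily broken. If observations from a Gaussian population are retained with a probability that varies with the features by a factor of two, the result no longer applies. This suggests a question. *If a rotation can change the probability of an event by a factor of at most $\kappa$, how large can the angle be, and which loss keeps it smallest?*

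In this paper, we show that the worst-case angle for a loss $\phi$ and a constraint set $S$ is
$$\Theta=\delta+\max\{\delta_\phi,\delta_S\},\qquad \delta=\arcsin\frac{\kappa-1}{\kappa+1}.$$
The first term is paid by every loss. The angle $\delta_\phi\in[0,\delta]$ depends on the loss only through its even part, and $\delta_S$ measures how far $S$ is from a centered ball. The bound involves neither the dimension, the tails of the features, nor the strength of the signal.

The resulting ranking of losses differs from the one suggested by robustness to outliers. Every nonlinear Lipschitz loss in our class has the largest possible value of $\delta_\phi$. The square and exponential losses do strictly better, and losses that punish large mistakes more steeply can approach the optimum.

### 1.1 Outline

Section 2 introduces approximate rotation invariance and establishes the formula for $\Theta$. Section 3 evaluates it for particular losses and constraints, and gives a bound for the remaining calibrated convex losses. Section 4 converts the angle into an exact guarantee on classification risk. The longer proofs are in the appendix.

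### 1.2 Related Work

Recovery up to scale under symmetric designs goes back to Brillinger (1982), Ruud (1983), and Li and Duan (1989). Servedio (2001) analyzes the averaging algorithm on the sphere under monotone label noise.

Closest to our question are bias bounds for asymmetric designs. Duan and Li (1991) bound the bias of least squares in terms of the nonlinearity of $\mathbb E[X\mid\langle\beta^*,X\rangle]$ and the regression $R^2$. Ai et al. (2014) and Goldstein and Wei (2019) study estimators built from the average of $YX$, for features with independent, nearly Gaussian coordinates. These results cover some feature laws that ours does not. They concern linear or quadratic criteria, however, and their bounds depend on the link. Our bound is uniform over monotone links and exact for each loss, which is what allows losses to be ranked.

For unrestricted feature laws, Long and Servedio (2010, 2022) show that convex potentials under label noise, and the linear loss even without noise, can perform at chance. Ben-David et al. (2012) find the hinge loss essentially optimal for distribution-free guarantees based on the margin error. Awasthi et al. (2015) and Ji et al. (2022) study convex losses with regular features and adversarially chosen noise. We keep the noise regular and locate the amount of feature asymmetry at which failure begins.

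Several of our tools are borrowed. The split of a loss into even and odd parts, and the term *linear-odd*, come from Patrini et al. (2016). Ruling out stationary points by a computation in the plane of $\beta$ and $\beta^*$ is a device used by Diakonikolas et al. (2020). Extremizing a mean over weights of bounded ratio is standard in sensitivity analysis (Aronow and Lee, 2013).

## 2 Bounding the Angle

In this section, we describe the setting, work through the linear loss, and then state the general result.

### 2.1 Setting

Let $X\in\mathbb R^d$ with $d\ge2$, let $Y\in\{-1,1\}$, and write $\theta(\cdot,\cdot)\in[0,\pi]$ for the Euclidean angle. Fix $\kappa\ge1$ and put
$$\varepsilon=\frac{\kappa-1}{\kappa+1},\qquad \delta=\arcsin\varepsilon .$$

**Definition 1.** The law of $X$ is *$\kappa$-invariant* if $\mathbb P(X=0)=0$ and $\mathbb P(X\in A)\le\kappa\,\mathbb P(RX\in A)$ for every Borel set $A$ and every rotation $R$.

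Reweighting a rotation invariant law on $\mathbb R^d\setminus\{0\}$ by a function with values in $[1,\kappa]$ gives a $\kappa$-invariant law. Mixtures of $\kappa$-invariant laws are again $\kappa$-invariant.

A *problem* is a law of $(X,Y)$ in which $X$ is $\kappa$-invariant and
$$\mathbb E[Y\mid X]=g(\langle\beta^*,X\rangle).$$
Here $\|\beta^*\|=1$, the link $g:\mathbb R\to[-1,1]$ is odd and nondecreasing, and $\mathbb E[Y\mid X]$ is not almost surely zero. Logit and probit models qualify. So does random classification noise, for which $g=\gamma\operatorname{sign}$ with $0<\gamma\le1$.

A *loss* is a convex function $\phi:\mathbb R\to\mathbb R$ that is differentiable at $0$ with $\phi'(0)<0$. These are the calibrated convex losses of Bartlett et al. (2006). We call a loss *standard* if it is nonincreasing or if it is linear-odd, meaning that $\phi(v)-\phi(-v)$ is linear in $v$. The logistic, hinge, exponential, square, and linear losses are all standard.

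The learner chooses a minimizer $\tilde\beta$ of
$$L(\beta)=\mathbb E\,\phi(Y\langle\beta,X\rangle)$$
over a set $S$. We assume that the integrand is integrable for every $\beta\in\mathbb R^d$. The set $S$ is either $\mathbb R^d$ or a compact convex set with the origin in its interior. If $\phi$ is affine, we require $S$ to be compact.

### 2.2 Reducing the problem to circles

Let $\ell$ be minus the right derivative of $\phi$, and set
$$a(v)=\frac{\ell(-v)-\ell(v)}2,\qquad b(v)=\frac{\ell(-v)+\ell(v)}2 .$$
The function $a$ is odd and nondecreasing, and it vanishes identically only when $\phi$ is affine. The function $b$ is even. Both are continuous at $0$, where $a(0)=0$ and $b(0)=\ell(0)>0$.

The following lemma lets us work on one circle at a time.

**Lemma 1.** *Let $Z$ be the orthogonal projection of $X$ onto a plane through the origin. Then $Z\ne0$ almost surely. Given $\|Z\|$, the polar angle of $Z$ has a density proportional to a function with values in $[1,\kappa]$.*

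*Proof.* Averaging Definition 1 over $R$ shows that the law of $X$ is dominated by a rotation invariant law with no atom at $0$. Hence $Z\neq 0$ almost surely. Rotations of the plane extend to $\mathbb R^d$, so $Z$ is $\kappa$-invariant and has a density $f$ with respect to its own rotational average. For each planar rotation $R$, we have $f(z)\le\kappa f(Rz)$ almost everywhere. By Fubini's theorem, $\operatorname{ess\,sup}f\le\kappa\operatorname{ess\,inf}f$ on almost every circle. ∎

In particular, hyperplanes have probability zero, so the kinks of $\phi$ do not affect the differentiability of $L$. Write $u=\langle\beta^*,X\rangle$ and $v=\langle\beta,X\rangle$. Convexity justifies differentiating under the expectation, and conditioning on $X$ gives
$$-\nabla L(\beta)=\mathbb E[\ell(Yv)YX]=\mathbb E\big[\big(g(u)b(v)-a(v)\big)X\big].\tag{1}$$
The first term carries the signal. The second does not involve the labels and pulls $\beta$ back toward the origin. Asymmetry can turn both.

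### 2.3 The linear loss: a first example

If $\phi(v)=1-v$ and $S$ is a centered ball, then $\tilde\beta$ is a positive multiple of $\mathbb E[YX]$. For noiseless labels on a circle, this vector is the centroid of a reweighted half circle. The next inequality says that reweighting turns the centroid of an arc by at most $\delta$. Throughout, let
$$V(y)=1-\cos y=\int_0^y\sin\alpha\,d\alpha .$$

**Lemma 2.** *For $0\le q\le\sigma\le\pi/2$,*
$$\begin{aligned}V(\sigma+q)-\kappa V(\sigma-q)&=(\kappa+1)\big[\sin\sigma\sin q-\varepsilon(1-\cos\sigma\cos q)\big]\\&\ge(\kappa+1)\sin\sigma\,(\sin q-\varepsilon),\end{aligned}$$
*with equality when $\sigma=\pi/2$.*

*Proof.* Expand the cosines, and use $1-\cos\sigma\cos q\le\sin^2\sigma\le\sin\sigma$. ∎

The equality case shows that the signal can be turned by the full angle $\delta$.

**Lemma 3.** *If $\theta(n,\beta^*)=\delta$, there is a $\kappa$-invariant random unit vector $U$ for which $\mathbb E[\operatorname{sign}\langle\beta^*,U\rangle\,U]$ is a positive multiple of $n$.*

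*Proof.* In a plane containing both vectors, place $n$ at polar angle $0$ and $\beta^*$ at angle $\delta$. Start from the uniform law on the sphere. Give weight $\kappa$ to points whose projection has angle in $(\delta-\pi/2,0)$ modulo $\pi$, and weight $1$ to the rest. By symmetry, the expectation lies in the plane. Its component perpendicular to $n$ is proportional to $V(\pi/2+\delta)-\kappa V(\pi/2-\delta)=0$, and its inner product with $\beta^*$ is positive. ∎

### 2.4 The general angle formula

For other procedures, we must also measure how far the second term of (1) and the normal to $S$ can turn. For $\rho>0$ and a measurable weight $w$ with values in $[1,\kappa]$, let
$$M(\rho,w)=\int_{-\pi/2}^{\pi/2}w(y)\,a(\rho\cos y)\,(\cos y,\sin y)\,dy .$$

**Definition 2.** The *tilt of the loss*, $\delta_\phi$, is the supremum of the angle between $(1,0)$ and a nonzero vector $M(\rho,w)$. The *tilt of the constraint*, $\delta_S$, is the largest angle between a boundary point of $S$ and an outer normal at that point. We set $\delta_\phi=0$ for affine $\phi$ and $\delta_S=0$ for $S=\mathbb R^d$.

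Our assumptions on $S$ give $\delta_S<\pi/2$, and centered balls have $\delta_S=0$. To compute $\delta_\phi$, define for $p\in[0,\pi/2]$
$$k_p(y)=\sin(p+y)+\min\{\sin(p-y),\kappa\sin(p-y)\},\qquad H_p(\rho)=\int_0^{\pi/2}a(\rho\cos y)\,k_p(y)\,dy .$$

**Lemma 4.** *We have $p\ge\delta_\phi$ if and only if $H_p(\rho)\ge0$ for all $\rho>0$. Moreover, $\delta_\phi\le\delta$.*

*Proof.* Minimizing pointwise over the weight gives
$$H_p(\rho)=\min_w\int_{-\pi/2}^{\pi/2}w(y)\,a(\rho\cos y)\sin(p-y)\,dy.\tag{2}$$
A nonzero $M(\rho,w)$ has a polar angle $\vartheta\in(-\pi/2,\pi/2)$, and the integral in (2) equals $\|M\|\sin(p-\vartheta)$. The set of attainable $\vartheta$ is symmetric about $0$, which proves the first claim.

For the second, $\int_0^tk_\delta\ge0$ for all $t\le\pi/2$. This is clear if $t\le\delta$. Otherwise the integral equals $V(t+\delta)-\kappa V(t-\delta)$, and Lemma 2 applies. The function $a(\rho\cos y)$ is nonnegative and nonincreasing in $y$, so it is a nonnegative mixture of indicators of intervals $(0,t)$. Thus $H_\delta(\rho)\ge0$. ∎

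We can now state the main result.

**Theorem 1.** *Let $\phi$ be standard. In every problem, every minimizer $\tilde\beta$ of $L$ over $S$ is nonzero and satisfies*
$$\theta(\tilde\beta,\beta^*)\le\Theta:=\delta+\max\{\delta_\phi,\delta_S\}.$$

The difficulty is that the factor $b(v)$ in (1) reweights the signal by an amount that has nothing to do with $\kappa$. For the exponential loss, $b=\cosh$ is unbounded. The next lemma shows that the two terms of (1), taken together, still point to the correct side. It concerns the threshold links
$$g_\sigma(\alpha)=\operatorname{sign}(\cos(\alpha-q))\,\mathbf 1\{|\cos(\alpha-q)|>\cos\sigma\},\qquad 0\le\sigma\le\pi/2 .$$

**Lemma 5.** *Let $\phi$ be standard, $p\in[\delta_\phi,\pi/2]$, $q\in(\delta,\pi/2]$, and $\rho>0$. Write $v=\rho\cos(\alpha+p)$. For every measurable $w$ with values in $[1,\kappa]$,*
$$I:=\int_0^\pi w(\alpha)\big[g_\sigma(\alpha)b(v)-a(v)\big]\sin\alpha\,d\alpha\ge0,$$
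*and the inequality is strict when $\sigma>0$.*

The proof is in Appendix A.1.

*Proof of Theorem 1.* By (1), $\langle-\nabla L(0),\beta^*\rangle=\ell(0)\,\mathbb E[g(u)u]>0$. Hence $\tilde\beta\ne0$.

Let $p_0=\max\{\delta_\phi,\delta_S\}$, and suppose that $\theta=\theta(\tilde\beta,\beta^*)$ exceeds $\delta+p_0$. Put $q=\min\{\theta-p_0,\pi/2\}$ and $p=\theta-q$. Then $q\in(\delta,\pi/2]$ and $p\in[p_0,\pi/2]$. In a plane containing both vectors, place $\beta^*$ at polar angle $q$ and $\tilde\beta$ at angle $-p$. Let $e$ be the unit vector at angle $\pi/2$.

Condition on the length $r$ of the projection of $X$, and let $\alpha$ be its polar angle. Then
$$u=r\cos(\alpha-q),\qquad v=r\|\tilde\beta\|\cos(\alpha+p),\qquad\langle e,X\rangle=r\sin\alpha .$$
Since $g$ is odd, nondecreasing, and bounded by $1$, there is a probability measure $\mu_r$ on $[0,\pi/2]$ with $g(u)=\int g_\sigma(\alpha)\,d\mu_r(\sigma)$ for almost every $\alpha$. The integrand of Lemma 5, without its weight, has period $\pi$. We may therefore average the weight from Lemma 1 over antipodal points and integrate over $(0,\pi)$. As $g(u)$ is not almost surely zero, $\mu_r$ charges $\{\sigma>0\}$ for a set of radii of positive probability. Lemma 5 and (1) now give
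$$\langle-\nabla L(\tilde\beta),e\rangle>0.$$

By optimality, $\tilde\beta$ is then a boundary point of $S$ with outer normal $n=-\nabla L(\tilde\beta)$. But $\theta(n,e)<\pi/2$ and $\theta(\tilde\beta,e)=\pi/2+p$. Hence $\theta(\tilde\beta,n)>p\ge\delta_S$, a contradiction. ∎

The bound cannot be improved for any standard loss.

**Theorem 2.** *Let $\kappa>1$ and let $\phi$ be standard. Suppose that $d=2$, or that $\phi$ is Lipschitz, square, or exponential. There are a vector $\beta_0\ne0$ and a sequence of problems, with bounded features and random classification noise, whose nonempty sets of minimizers converge to $\{\beta_0\}$ while $\theta(\beta_0,\beta^*)\to\Theta$.*

The proof is in Appendix A.3. To attain $\delta+\delta_\phi$, we place the features on two spheres. The small sphere supplies the signal and the large one supplies the pull toward the origin, and the two are reweighted separately.

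*Remark.* Exact rotation invariance needs no monotonicity of the link, but stability does. Take $U$ on the unit circle with weight $\kappa>1$ where $U_1U_2>0$ and weight $1$ elsewhere. Let $\mathbb E[Y\mid U]=\operatorname{sign}(U_1)\mathbf 1\{|U_1|<s\}$. Then
$$\mathbb E[YU]\ \propto\ \big((\kappa+1)(1-\sqrt{1-s^2}),\ (\kappa-1)s\big),$$
which becomes perpendicular to $\beta^*=(1,0)$ as $s\to0$. If $X=\eta U$, then $(L(\beta)-\phi(0))/\eta\to\phi'(0)\langle\beta,\mathbb E[YU]\rangle$ uniformly on balls as $\eta\to0$. Thus, for any loss and any $\kappa>1$, the minimizer over a centered ball can be nearly perpendicular to $\beta^*$.

## 3 How the Loss and the Constraint Determine $\Theta$

### 3.1 Studying $\Theta$ under common losses

The tilt of a loss is governed by how quickly $a$ grows.

**Proposition 1.** *Let $\kappa>1$.*

*(i) If $\phi$ is Lipschitz and not affine, then $\delta_\phi=\delta$. This includes the logistic and hinge losses.*

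*(ii) For the square and exponential losses, $\delta_\phi$ is the unique root $\delta_2\in(0,\pi/2)$ of*
$$\delta_2+\cot\delta_2=\frac{\pi}{2\varepsilon}.$$
*It satisfies $\delta_2<\delta$, and $\delta_2/\delta\to2/\pi$ as $\kappa\to1$.*

*(iii) The nonnegative, nonincreasing losses $\phi_m(v)=(1-v)_++(-v)_+^{m+1}$, $m\ge1$, satisfy $\delta_{\phi_m}\to0$ as $m\to\infty$.*

The proof is in Appendix A.2. For a centered ball or for $S=\mathbb R^d$, the bound $\Theta\le2\delta$ can be written as
$$\Big\|\frac{\tilde\beta}{\|\tilde\beta\|}-\beta^*\Big\|\le2\,\frac{\kappa-1}{\kappa+1}.$$
This holds for every standard loss, and it is sharp for the logistic and hinge losses in every dimension.

### 3.2 Studying $\Theta$ under other constraints

The tilts of the loss and the constraint combine through a maximum. A constraint therefore costs nothing in the worst case until its tilt exceeds that of the loss. We can use this to handle correlated features, since whitening turns a ball into an ellipsoid.

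**Corollary 1.** *Keep the setting of Section 2.1, except that $X=\Sigma^{1/2}X_0$, where $X_0$ is $\kappa$-invariant and $\Sigma$ is positive definite with condition number $\lambda$. If $\phi$ is standard and $S$ is a centered ball, then*
$$\theta(\Sigma^{1/2}\tilde\beta,\Sigma^{1/2}\beta^*)\le\delta+\max\Big\{\delta_\phi,\ \arcsin\frac{\lambda-1}{\lambda+1}\Big\}.$$

*Proof.* Apply Theorem 1 to $X_0$ and the ellipsoid $\Sigma^{1/2}S$, whose normal at $z$ is $\Sigma^{-1}z$. The Kantorovich inequality states that $\cos\theta(z,\Sigma^{-1}z)\ge2\sqrt\lambda/(\lambda+1)$. ∎

*Remark.* When $\kappa=1$, the sine of this angle is at most $(\lambda-1)/(\lambda+1)=\inf_{t\ge0}\|t\Sigma-I\|_{\rm op}$. Theorem 5 of Vijaykumar and Lazar Reich (2022) gives the same quantity for the square loss, arbitrary features, and the Euclidean angle. For elliptical features and the whitened angle, it thus holds for every standard loss.

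### 3.3 Studying the angle under general convex losses

A loss that is not standard may penalize confident correct predictions far more than mistakes. Stability survives, with a larger constant.

**Proposition 2.** *Let $S$ be a centered ball or $\mathbb R^d$. For every loss, standard or not, every minimizer satisfies $\theta(\tilde\beta,\beta^*)\le4\delta$. No constant smaller than $4$ works for all losses and all $\kappa$.*

The proof is in Appendix A.4.

## 4 Application to Classification Risk

We now ask when surrogate minimization is guaranteed to do at least as well as guessing. Let $\operatorname{err}(\beta)=\mathbb P(Y\ne\operatorname{sign}\langle\beta,X\rangle)$, and consider the normalized excess risk
$$\mathcal E(\beta)=\frac{\operatorname{err}(\beta)-\operatorname{err}(\beta^*)}{1-2\operatorname{err}(\beta^*)}=\frac{\mathbb E\big[|g(u)|\,\mathbf 1\{uv<0\}\big]}{\mathbb E|g(u)|}.$$
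It equals $0$ for the optimal classifier, $1/2$ at chance level, and $1$ for the reverse of the optimal classifier.

**Theorem 3.** *Under the assumptions of Theorem 2, the supremum over all problems and minimizers is*
$$\sup\mathcal E(\tilde\beta)=\begin{cases}\dfrac{\kappa\Theta}{\pi+(\kappa-1)\Theta}&\text{if }\Theta\le\pi/2,\\[2mm]1&\text{if }\Theta>\pi/2.\end{cases}$$
*Hence some problem has $\operatorname{err}(\tilde\beta)>1/2$ if and only if $(\kappa+1)\Theta>\pi$. The upper bound holds for every standard loss in every dimension.*

The proof is in Appendix A.5. The table evaluates our formulas for a centered ball, with rounded values. The critical $\kappa$ solves $(\kappa+1)\Theta=\pi$.

| Loss | $\Theta$ | $\Theta$ at $\kappa=2$ | $\sup\mathcal E$ at $\kappa=2$ | Critical $\kappa$ |
|---|---|---|---|---|
| Linear | $\delta$ | $19.5^\circ$ | $0.20$ | $3.93$ |
| Square, exponential | $\delta+\delta_2$ | $32.0^\circ$ | $0.30$ | $2.82$ |
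| Logistic, hinge | $2\delta$ | $38.9^\circ$ | $0.36$ | $2.52$ |

For the logistic and hinge losses, $\Theta$ passes $\pi/2$ at $\kappa=3+2\sqrt2$. Beyond that point, the fitted classifier can reverse nearly all of the informative decisions.

## 5 Conclusion

Direction recovery by convex surrogates is stable under bounded departures from rotation invariance, and the worst-case angle has an exact formula. The formula separates losses that exact symmetry cannot tell apart, and it favors the square and exponential losses over the logistic and hinge losses.

This comparison concerns worst-case population bias. It does not account for sampling variance, and our examples attaining the tilt of the loss use noise rates near one half. Definition 1 also excludes laws whose support is not rotation invariant, such as the uniform law on a square.

## Appendix

### A.1 Proof of Lemma 5

**Step 1: the label-free term.** Extend $w$ with period $\pi$ and substitute $y=\alpha+p$. By (2) and Lemma 4,
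$$-\int_0^\pi w\,a(v)\sin\alpha\,d\alpha\ge H_p(\rho)\ge0.\tag{3}$$

**Step 2: the label-free term on a shorter interval.** Suppose that $\omega\ge2\delta$ and $\xi:=\omega+p<\pi/2$, and put $c=\cos\xi$. We compare with a smaller circle, and claim that
$$-\int_\omega^{\pi-\omega}w\,a(v)\sin\alpha\,d\alpha\ge c\,H_p(c\rho)\ge0.\tag{4}$$
Outside a countable set, $z\mapsto a(\rho z)$ on $(-1,1)$ is a nonnegative mixture of the functions $\operatorname{sign}(z)\mathbf 1\{|z|>s\}$ with $0\le s<1$. The first inequality in (4) is linear in $a$, so it suffices to check it for each such function.

If $s\ge c$, then $\cos(\alpha+p)$ never exceeds $s$ on the interval. The left side is nonnegative and the $H$ term is zero.

If $s<c$, write $s=\cos t$. The threshold function equals $1$ for $\alpha\in(\omega,t-p)$, equals $-1$ for $\alpha\in(\pi-t-p,\pi-\omega)$, and vanishes in between. The left side is therefore at least
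$$\cos\omega-\cos(t+p)-\kappa[\cos\omega-\cos(t-p)]=(\kappa+1)\sqrt{1-s^2}\,\sin p+(\kappa-1)(s\cos p-\cos\omega).$$
Since $k_p(y)\le\sin(p+y)+\kappa\sin(p-y)$, the $H$ term is
$$c\int_0^{\arccos(s/c)}k_p(y)\,dy\le(\kappa+1)\sqrt{c^2-s^2}\,\sin p+(\kappa-1)(s-c)\cos p .$$
Using $\cos\omega=c\cos p+\sin\xi\sin p$, the difference is at least
$$(\kappa+1)\sin p\,\Big[\sqrt{1-s^2}-\sqrt{c^2-s^2}-\varepsilon\sin\xi\Big].$$
Now $\sqrt{1-s^2}-\sqrt{c^2-s^2}\ge1-c=\tan(\xi/2)\sin\xi$, and $\tan(\xi/2)\ge\tan\delta\ge\varepsilon$. This proves (4).

**Step 3: the direct cases.** A standard loss has $b\ge\ell(0)/2$ almost everywhere. If $\sigma\le q$, then on $(0,\pi)$ the function $g_\sigma$ is the indicator of $(q-\sigma,q+\sigma)$, and the lemma follows from (3).

From now on, let $\sigma>q$ and $\omega_\pm=\sigma\pm q$. Then $g_\sigma$ equals $1$, $0$, and $-1$ on the intervals
$$(0,\omega_+),\qquad(\omega_+,\pi-\omega_-),\qquad(\pi-\omega_-,\pi),$$
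respectively. Lemma 2 gives
$$V(\omega_+)>\kappa V(\omega_-).\tag{5}$$
If $\phi$ is linear-odd, then $b=\ell(0)$ almost everywhere, so (3) and (5) give $I>0$. It remains to treat nonincreasing losses, for which $\ell\ge0$.

**Step 4: the outer intervals.** The bracket in $I$ equals $\ell(v)$ on the first interval and $-\ell(-v)$ on the third. Replacing $\alpha$ by $\pi-\alpha$ on the third, their total contribution is at least
$$K=\int_0^{\omega_+}\ell(v)\sin\alpha\,d\alpha-\kappa\int_0^{\omega_-}\ell(\rho\cos(\alpha-p))\sin\alpha\,d\alpha .$$
Let $\ell_0=\ell(\rho\cos(\omega_-+p))$ and $J=\int_{\omega_-}^{\omega_+}\ell(v)\sin\alpha\,d\alpha$.

On $(0,\omega_-)$, monotonicity gives $\ell(\rho\cos(\alpha-p))\le\ell(v)\le\ell_0$. On $(\omega_-,\omega_+)$ we have $\ell(v)\ge\ell_0$, because $\alpha+p$ ranges over an interval with midpoint $\sigma+p\le\pi$. Consequently,
$$K\ge J-(\kappa-1)\ell_0V(\omega_-)\ge c'J,\qquad c'=\frac{V(\omega_+)-\kappa V(\omega_-)}{V(\omega_+)-V(\omega_-)}\in(0,1].$$

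**Step 5: the middle interval.** Here the bracket equals $-a(v)$.

If $\omega_++p\ge\pi/2$, then $v\le0$ on the middle interval, so its contribution is nonnegative. Also $J>0$, since $v\le0$ at $\alpha=\omega_+$ and $\ell$ is positive on a neighborhood of $(-\infty,0]$. Thus $I>0$.

If $\omega_++p<\pi/2$, then (4) applies with $\omega=\omega_+>2\delta$, so $(\omega_+,\pi-\omega_+)$ contributes a nonnegative amount. The remaining piece $(\pi-\omega_+,\pi-\omega_-)$ contributes at least
$$\int_{\omega_-}^{\omega_+}a(\rho\cos(\alpha-p))\sin\alpha\,d\alpha\ge\int_{\omega_-}^{\omega_+}a(v)\sin\alpha\,d\alpha\ge0 .$$
Since $\ell+a=b$, we conclude that $I\ge c'\int_{\omega_-}^{\omega_+}b(v)\sin\alpha\,d\alpha>0$. ∎

### A.2 Proof of Proposition 1

(i) The function $a$ has a finite positive limit at infinity. Take $w=\kappa$ for $y>\delta$ and $w=1$ otherwise. As $\rho\to\infty$, the vector $M(\rho,w)$ converges to a positive multiple of $\int w(y)(\cos y,\sin y)\,dy$. This limit has polar angle $\delta$, because
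$$\int_{-\pi/2}^{\pi/2}w(y)\sin(\delta-y)\,dy=V(\pi/2+\delta)-\kappa V(\pi/2-\delta)=0 .$$
Hence $\delta_\phi\ge\delta$, and Lemma 4 gives equality.

(ii) For $\phi(v)=(1-v)^2$ we have $a(v)=2v$, so
$$\begin{aligned}H_p(\rho)/\rho&=\pi\sin p-2(\kappa-1)\int_p^{\pi/2}\cos y\,\sin(y-p)\,dy\\&=\tfrac\pi2(\kappa+1)\sin p-(\kappa-1)(\cos p+p\sin p).\end{aligned}$$
This is nonnegative exactly when $p+\cot p\le\pi/(2\varepsilon)$. The function $p+\cot p$ decreases from $\infty$ to $\pi/2$ on $(0,\pi/2]$, so $\delta_\phi=\delta_2$. The weight attaining (2) at $p=\delta_2$ attains this angle.

For $\phi(v)=e^{-v}$ we have $a=\sinh$. Using the same weight and letting $\rho\to0$ gives $\delta_\phi\ge\delta_2$. For the reverse inequality, note that $k_{\delta_2}$ is positive on $[0,\delta_2]$ and then decreases, changing sign at a single point $y_0$. The function $h(y)=\sinh(\rho\cos y)/\cos y$ is decreasing. Hence
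$$H_{\delta_2}(\rho)=\int_0^{\pi/2}h(y)\cos y\,k_{\delta_2}(y)\,dy\ge h(y_0)\int_0^{\pi/2}\cos y\,k_{\delta_2}(y)\,dy=0 .$$

The function $p\sin p+\cos p$ increases to $\pi/2$ on $[0,\pi/2]$. Thus $\delta+\cot\delta<\pi/(2\sin\delta)$, which means that $\delta_2<\delta$. As $\varepsilon\to0$, the defining equation gives $\delta_2\sim2\varepsilon/\pi$.

(iii) For $v>0$, the quantity $2a(v)=\mathbf 1\{v\ge1\}+(m+1)v^m$ lies between $(m+1)v^m$ and $(m+2)v^m$. Therefore
$$\tan\delta_{\phi_m}\le2\kappa\,\frac{\int_0^{\pi/2}\cos^my\,\sin y\,dy}{\int_0^{\pi/2}\cos^{m+1}y\,dy}=O(\kappa m^{-1/2}).\qquad∎$$

### A.3 Proof of Theorem 2

We give one construction for each term of the maximum.

**Attaining $\delta+\delta_S$ for compact $S$.** Choose a boundary point $\beta_0$ and an outer normal $n$ with $\theta(\beta_0,n)=\delta_S$. Then $\beta_0$ has the largest norm among the maximizers of $\langle n,\cdot\rangle$ on $S$, since a longer maximizer would make a larger angle with $n$.

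For $t>0$, let $n_t=n+t\beta_0$. Any maximizer $\beta_t$ of $\langle n_t,\cdot\rangle$ on $S$ satisfies $\langle\beta_0,\beta_t\rangle\ge\|\beta_0\|^2$. Any limit point as $t\to0$ also maximizes $\langle n,\cdot\rangle$, so it has norm at most $\|\beta_0\|$ and must equal $\beta_0$.

In a plane containing $\beta_0$ and $n$, place $\beta^*$ at angle $\delta$ from $n_t$, on the side away from $\beta_0$. Take $U$ from Lemma 3 for the vector $n_t$, and let $X=\eta U$ with noiseless labels. As $\eta\to0$, the function $(L-\phi(0))/\eta$ converges uniformly on $S$ to a negative multiple of $\langle n_t,\cdot\rangle$. Letting $\eta\to0$ and then $t\to0$ gives the required sequence.

**Attaining $\delta+\delta_\phi$ for non-affine $\phi$.** Fix $\beta_0=r_0e_1\in S$ with $r_0>0$, and measure polar angles in the $(e_1,e_2)$ plane. Given $\rho$ and $w$, extend $w$ with period $\pi$. Let $P_0$ be the uniform law on the sphere of radius $\rho/r_0$, reweighted by $w$.

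The vector $N=\mathbb E_{P_0}[a(\langle\beta_0,X\rangle)X]$ lies in the plane. It is a positive multiple of $\mathbb E[T\,M(\rho T,w)]$, where $T$ is the length of the projection of a uniform unit vector. We can make $N$ nonzero, with polar angle $\vartheta$ arbitrarily close to $\delta_\phi$:

- If $d=2$, then $T=1$ and this is Definition 2.
- If $\phi$ is Lipschitz, use the weight from A.2(i) and let $\rho\to\infty$.
- If $\phi$ is square or exponential, use the weight from A.2(ii), divide by $\rho$, and let $\rho\to0$.

The last two cases follow by dominated convergence.

Place $\beta^*$ at a polar angle $\theta\in(\vartheta-\delta,\vartheta+\delta)$, as close to the upper end as desired. By Lemma 3, there are unit vectors $U_\pm$ for which $n_\pm=\mathbb E[\operatorname{sign}\langle\beta^*,U_\pm\rangle U_\pm]$ have polar angles $\theta\pm\delta$. Then $N$ is a combination of $n_+$ and $n_-$ with strictly positive coefficients.

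Let $P_\pm$ be the law of $\eta U_\pm$, and use the link $\gamma\operatorname{sign}$. Write $F_0,F_+,F_-$ for the values of $-\nabla L(\beta_0)$ under the three feature laws. All three lie in the plane. By (1),
$$F_0\to-N\ \text{ as }\gamma\to0,\qquad F_\pm/\eta\to\gamma\ell(0)\,n_\pm\ \text{ as }\eta\to0 .$$
Choose $\gamma\in(0,1)$ small and then $\eta$ small. Then $-F_0$ is a strictly positive combination of $F_+$ and $F_-$. Some mixture of $P_0,P_+,P_-$ with positive weights therefore has $\nabla L(\beta_0)=0$. This mixture is $\kappa$-invariant, and $\beta_0$ is a global minimizer.

To finish, we show that it is the only one. Since $N\ne0$, the loss is not affine on $(-\rho,\rho)$. As it is differentiable at $0$, there is a $t$ with $0<|t|<\rho$ such that $\phi$ is not affine on any neighborhood of $t$.

Let $\beta_1\ne\beta_0$. The points of the sphere supporting $P_0$ with $\langle\beta_0,x\rangle=t$ span $\mathbb R^d$, so one of them has $\langle\beta_1,x\rangle\ne t$. Perturbing it gives an open subset of the sphere on which $t$ lies strictly between $\langle\beta_0,x\rangle$ and $\langle\beta_1,x\rangle$. The label $Y=1$ has positive probability there. Hence $L((\beta_0+\beta_1)/2)<(L(\beta_0)+L(\beta_1))/2$, and $\beta_1$ is not a minimizer. ∎

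### A.4 Proof of Proposition 2

**Upper bound.** Suppose that $\theta=\theta(\tilde\beta,\beta^*)>4\delta$. Set $p=\min\{3\theta/4,\pi/2\}$ and $q=\theta-p$, so that $p,q\in(\delta,\pi/2]$. As in the proof of Theorem 1, it suffices to establish the conclusion of Lemma 5 for this pair.

The integral $I$ is linear in $\ell$. The positive part of $\ell$ corresponds to a nonincreasing loss, to which Lemmas 4 and 5 apply. The remainder is a nonnegative mixture of functions $-\mathbf 1\{v>t\}$ with $t\ge0$. Extending $w$ with period $\pi$, each of these contributes $Q/2$, where
$$Q=-\int_{-p-\tau}^{-p+\tau}w\,(1+g_\sigma)\sin\alpha\,d\alpha\quad\text{for some }\tau\in[0,\pi/2].$$
We show that $Q\ge0$. This is clear if $\tau\le p$. Otherwise $p=3q$, and we put
$$x=\tau-p\le\pi/2-3q,\qquad z=\sigma+q\le\pi/2+q .$$
The function $1+g_\sigma$ is the sum of the indicators of two arcs centered at $q$, with half-widths $\pi-\sigma$ and $\sigma$. Thus
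$$Q\ge V(\min\{x+6q,\pi-z\})+V(\min\{x+6q,(z-2q)_+\})-\kappa V(x)-\kappa V(\min\{x,z\}).$$

Let $y_1=x+2q$, $y_2=\min\{x,z\}+2q$, and $D=(y_2-(z-2q)_+)_+$. By Lemma 2, the two subtracted terms are at most $V(y_1)$ and $V(y_2)$. The second minimum is at least $y_2-D$.

The first minimum is at least $y_1+D$. If $D=0$, this follows from $y_1\le\pi/2-q\le\pi-z$. If $D>0$, it follows from $D\le\min\{4q,x+4q-z\}$ and $2x+6q\le\pi$. Therefore
$$\begin{aligned}Q&\ge V(y_1+D)-V(y_1)+V(y_2-D)-V(y_2)\\&=2\sin(D/2)\big[\sin(y_1+D/2)-\sin(y_2-D/2)\big]\ge0,\end{aligned}$$
because $0\le y_2-D/2\le y_1+D/2$ and $y_1+y_2\le\pi$.

**Sharpness.** Let $d=2$, fix $C\in(2,4)$, and take $\kappa$ close to $1$. Place $\beta_0\in S$ at polar angle $0$ and $\beta^*$ at angle $\theta=C\delta$. On the arc $(\theta-\pi/2,\pi/2)$, put weight $\kappa$ above the angle $\theta-\delta$ and weight $1$ below it.

Apply the identity in Lemma 2 with $\sigma=(\pi-\theta)/2$ and $q=\theta/2-\delta$. Its value is $(\kappa+1)\delta\,(C/2-2+o(1))$ as $\kappa\to1$, which is negative. The weighted centroid of the arc therefore has polar angle greater than $\theta-\delta$. By Lemma 2, this angle is also at most $\theta/2+\delta<\theta+\delta$.

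Use noiseless labels and the loss $\phi(v)=-v+\Lambda(v-1)_+$. Let $P_0$ be a law on a circle with these weights on the arc and its antipode, and weight $1$ elsewhere. As $\Lambda$ and the radius tend to infinity, the direction of $-F_0$ tends to that of the centroid. Mixing with $P_\pm$ as in A.3 makes $\beta_0$ a minimizer, at angle $C\delta$ from $\beta^*$. ∎

### A.5 Proof of Theorem 3

**Upper bound.** Since $\mathcal E\le1$, assume that $\Theta\le\pi/2$. Let $\theta=\theta(\tilde\beta,\beta^*)\le\Theta$. Condition on a circle, identify antipodal points, and decompose the link into thresholds as in Theorem 1.

The informative arc of $g_\sigma$ has length $2\sigma$. The two classifiers disagree on a part of it of length
$$(\sigma+\theta-\pi/2)_+\le2\sigma\theta/\pi .$$
With weights in $[1,\kappa]$, this part carries at most the fraction $\kappa\theta/(\pi+(\kappa-1)\theta)$ of the mass of the arc. The fraction is increasing in $\theta$. Integrating over $\sigma$ and the radius gives the bound.

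**Lower bound.** Take a problem from Theorem 2, with link $\gamma\operatorname{sign}$ and surrogate risk $L_0$, and write $\theta_0=\theta(\beta_0,\beta^*)$. Give its feature law mass $\zeta\in(0,1)$. Put the remaining mass on a sphere of radius $r$, as follows.

- If $\Theta\le\pi/2$, use weight $\kappa$ where $\beta_0$ and $\beta^*$ disagree and weight $1$ elsewhere. Keep the link.
- If $\Theta>\pi/2$, use the uniform law. Fix $\sigma\in(0,\Theta-\pi/2)$ and replace the link by $\gamma\operatorname{sign}(u)\mathbf 1\{|u|>r\cos\sigma\}$.

In both cases, the new risk converges locally uniformly to $\zeta L_0+(1-\zeta)\phi(0)$ as $r\to0$. These functions are convex, and the limit has a nonempty compact set of minimizers on $S$. The new minimizers therefore exist for small $r$ and approach that set, which we may take arbitrarily close to $\beta_0$.

In the first case, $\mathcal E$ is the probability of disagreement. On the new sphere, this probability equals $\kappa\theta_0/(\pi+(\kappa-1)\theta_0)$ at $\beta_0$, and it is continuous in $\beta$.

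In the second case, every $\beta$ near $\beta_0$ disagrees with $\beta^*$ on both informative caps of the new sphere, once $\theta_0>\pi/2+\sigma$. If these caps have uniform measure $c_\sigma>0$, then
$$\mathcal E(\tilde\beta)\ge\frac{(1-\zeta)c_\sigma}{(1-\zeta)c_\sigma+\zeta}.$$

Letting $r\to0$, then $\zeta\to0$, and then moving along the sequence of Theorem 2 gives the stated supremum. Finally, $\operatorname{err}(\tilde\beta)>1/2$ is equivalent to $\mathcal E(\tilde\beta)>1/2$, and the supremum exceeds $1/2$ exactly when $(\kappa+1)\Theta>\pi$. ∎
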